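\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\classF}{\mathscr{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Limits of Acceleration under Uniform Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is uniformly nondegenerate if the eigenvalues of its Hessian have absolute values in $[\mu,L]$, with no restriction on how the eigenspaces move. Su, Zhang, and Zhao showed that alternating gradient descent and ascent reduces the gradient of such a function by a factor $\delta$ in $O(\kappa^2\log(1/\delta))$ steps, where $\kappa=L/\mu$. They asked whether $O(\kappa\log(1/\delta))$ steps suffice, as they do for quadratics and for strongly convex--strongly concave problems. For deterministic methods the answer is no: every such method needs $\kappa^{7/4-o(1)}\log(1/\delta)$ first-order queries in the worst case. The hard objectives are $C^2$ and uniformly nondegenerate on the whole space, and the queries are unrestricted. The main ingredient is a recursive linearization that hides a direction of small curvature from the oracle while keeping the inverse Hessian under control.
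\end{abstract}

\noindent\textbf{Key words.} uniform nondegeneracy, oracle complexity, lower bounds, acceleration, alternating descent ascent

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C60, 68Q17

\section{Introduction}

For smooth strongly convex minimization and for strongly convex--strongly concave (SCSC) saddle problems, acceleration replaces the iteration count of the basic gradient method by its square root~\cite{nesterov,mokhtari}. Both models bound the curvature away from zero, and both fix the subspaces on which it is positive or negative. Uniform nondegeneracy, introduced by Su, Zhang, and Zhao~\cite{su-geometry}, keeps only the first property. This paper asks how much acceleration survives.

For $L\ge\mu>0$, let $\classF_{\mu,L}(\R^d)$ consist of the functions $E\in C^1(\R^d)$ whose gradient $g:=\nabla E$ satisfies
\begin{equation}\label{eq:secant}
\mu\norm{x_1-x_2}\le\norm{g(x_1)-g(x_2)}\le L\norm{x_1-x_2},\qquad\forall x_1,x_2\in\R^d.
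\end{equation}
For $E\in C^2(\R^d)$, this is equivalent by~\cite[Corollary~2.2]{su-geometry} to
\begin{equation}\label{eq:spectrum}
\operatorname{spec}\bigl(\nabla^2E(x)\bigr)\subseteq[-L,-\mu]\cup[\mu,L],\qquad\forall x\in\R^d.
\end{equation}
Every such $E$ has a unique stationary point. Alternating Descent Ascent (ADA) reduces $\norm{g}$ by a factor $\delta$ with $O(\kappa_\Lambda\lceil\log(1/\delta)\rceil)$ gradients in any dimension~\cite[Theorem~3.4]{su-ada}. On the present class, $\kappa_\Lambda=\kappa^2$ with $\kappa:=L/\mu$. The question left open in~\cite[Section~5]{su-ada} is whether some first-order method replaces $\kappa_\Lambda$ by $\sqrt{\kappa_\Lambda}$.

\subsection{Main Results}

A first-order query at $x$ returns $E(x)$ and $g(x)$.

\begin{definition}[Oracle complexity]
For $\delta\in(0,1)$, let $Q(\kappa,\delta)$ be the least integer $Q$ with the following property. In every dimension $d$, some deterministic method returns, for every $E\in\classF_{\mu,L}(\R^d)$ and every starting point $x_0$, a point $x$ with $\norm{g(x)}\le\delta\norm{g(x_0)}$ after at most $Q$ first-order queries.
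\end{definition}

The method knows $\mu$ and $L$, may query arbitrary points, and has unlimited memory and computation.

\begin{theorem}\label{thm:main}
For every $\gamma<7/4$ there is $\kappa_\gamma$ such that
\begin{equation*}
Q(\kappa,\delta)\ge\kappa^\gamma\log\frac1\delta\qquad\text{for all }\kappa\ge\kappa_\gamma\text{ and }\delta\in(0,1).
\end{equation*}
The bound remains true when the class is restricted to $C^2$ functions.
\end{theorem}

Thus the best exponent of $\kappa_\Lambda$ attainable by a deterministic method lies in $[7/8,1]$, and the proposed exponent $1/2$ is impossible. We do not close the remaining gap to the ADA bound.

The theorem follows from the construction of a single objective that reveals its coordinates slowly.

\begin{definition}[Zero-chain]
Assign a positive integer, its depth, to each coordinate of a Euclidean space. Let $V_\tau$ be the span of the coordinates of depth at most $\tau$, so that $V_0=\{0\}$. A differentiable function $f$ is a zero-chain if $\nabla f(V_\tau)\subseteq V_{\tau+1}$ for every integer $\tau\ge0$.
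\end{definition}

\begin{theorem}\label{thm:hard}
For every integer $J\ge3$ there is a constant $C$ such that the following holds for all sufficiently large powers $m$ of four, with $T:=m^J$. There is a $C^2$ zero-chain $E_\circ$ with $\nabla E_\circ(0)=0$ and
\begin{equation}\label{eq:hard}
\norm{\nabla^2E_\circ(x)}\le Cm^2,\qquad\norm{\nabla^2E_\circ(x)^{-1}}\le Cm^2T^2\qquad\text{for all }x.
\end{equation}
It has a coordinate $q_0$ of depth one and a coordinate $s_n$ of maximal depth $N\ge T^{7/2}/m^7$. At some point $x^\circ$ with $q_0^\circ=0$, the only nonzero entry of $\nabla E_\circ$ is the $q_0$-entry $g_\circ$, and $0<g_\circ\le2s_n^\circ$.
\end{theorem}

When $J$ is large, fixed powers of $m$ are small powers of $T$. The condition number is then about $T^2$ and the depth is about $T^{7/2}$. The objective consists of about $T^2$ stages in series. A stage passes a signal on only when its \emph{switches} are on. Discovering a switch takes about $T^{3/2}$ queries, although the switch affects the inverse Hessian no more than a bilinear chain of length $T$ would.

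\subsection{Related Work}

The class $\classF_{\mu,L}$ contains the SCSC quadratics, which give a lower bound of order $\kappa$~\cite{ibrahim,zhang-hong-zhang}. Quadratics cannot give a larger exponent, since Krylov methods solve them at this rate. The exponential lower bound of~\cite[Section~4]{su-geometry} concerns functions that are given only on a ball, and it does not apply on $\R^d$.

Acceleration is known to fail for minimization under the Polyak--\L ojasiewicz (PL) inequality~\cite{yue} and under a restricted secant inequality with an error bound~\cite{guille}. The merit function of~\cite[Section~3]{su-geometry} satisfies a PL inequality, but these lower bounds do not transfer, because a PL function need not be such a merit. Most of the work below goes into maintaining \eqref{eq:spectrum} at every point.

Several ingredients come from earlier lower bounds. The resisting oracle goes back to Nemirovsky and Yudin~\cite{nemirovsky}. We use it in the zero-chain form of Carmon, Duchi, Hinder, and Sidford~\cite{carmon}, whose chain with a large partial derivative at the first unfinished link is the model for \eqref{eq:F}. Long quadratic chains were inserted between the links of a nonconvex chain in~\cite{li,zhang-ncsc}. The closest construction is that of Podlipnova et al.~\cite{podlipnova}. For SCSC problems with separate block smoothness constants, they beat the quadratic lower bound with nonlinear links that couple distant coordinates at the solution but vanish while those coordinates are undiscovered. The stages in Section~\ref{sec:hard} use the same principle. Their instances are SCSC and are therefore solvable with $O(\kappa)$ queries per halving. Exceeding that rate requires the constructions of Sections~\ref{sec:delay} and~\ref{sec:switch}.

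\subsection{Organization}

Section~\ref{sec:delay} constructs the delay function, and Section~\ref{sec:switch} builds a nondegenerate switch from it. Section~\ref{sec:hard} assembles the switches and proves Theorems~\ref{thm:hard} and~\ref{thm:main}. Section~\ref{sec:conclusion} states what remains open.

\section{Delay Functions}\label{sec:delay}

Fix $J\ge3$. Throughout, $C$ denotes constants that depend only on $J$, the integer $m$ is a power of four that is sufficiently large in terms of $J$, and
\begin{equation*}
T:=m^J,\qquad t:=T^{3/2}/m.
\end{equation*}
Derivatives are measured in operator norm. Fix a smooth nonincreasing function $\vartheta:\R\to[0,1]$ with $|\vartheta'|\le2$ that equals one exactly on $(-\infty,1]$ and zero exactly on $[2,\infty)$.

\subsection{Wires}

A \emph{wire} of length $\ell$ has coordinates $x_0,\ldots,x_\ell$, with \emph{head} $x_0$ and \emph{terminal} $x_\ell$. Put $\bar x_k:=x_k/\sqrt\ell$ for $k\in\{0,\ell\}$ and $\bar x_k:=x_k$ otherwise. The \emph{residuals} of the wire are $r_k:=\bar x_{k-1}-\bar x_k$ for $1\le k\le\ell$, and its \emph{drop} is $x_0-x_\ell=\sqrt\ell\sum_kr_k$. The map $x\mapsto(r,x_\ell)$ is a linear bijection, and Cauchy--Schwarz gives
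\begin{equation}\label{eq:wire}
|x_0-x_\ell|\le\ell\norm r,\qquad\norm r\le2\norm x,\qquad\norm x\le2\ell\norm r+3|x_\ell|.
\end{equation}

The function $x_0=(x_0-x_\ell)+x_\ell$ has slope one in the terminal when the residuals are held fixed. Its gradient nevertheless has no terminal component. We now construct a nonlinear function with both properties and a longer delay.

\subsection{Recursive Linearization}

\begin{proposition}\label{prop:delay}
There are a Euclidean space with depths in $[1,t]$, linear maps $r,\zeta,c$ on it, and smooth maps $\phi(c),\nu(c),A(c)$ with the following properties.
\begin{enumerate}
\item The map $x\mapsto(r,\zeta)$ is bijective, and $c$ is a linear function of $r$. The entries of $\zeta$ are coordinates of depth $t$. Each entry of $r$ involves two coordinates whose depths differ by at most one. Moreover,
\begin{equation}\label{eq:delay-linear}
\norm r+\norm c\le C\norm x,\qquad\norm x\le C(t\norm r+\norm\zeta),\qquad\norm c\le T\norm r.
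\end{equation}
\item The vector $\nu$ has norm one, and $A$ is diagonal with entries in $[1/(CT),C/\sqrt T]$. The first and second derivatives in $c$ of $\phi$, of $\nu$, and of the logarithm of each diagonal entry of $A$ are bounded by $C$. Also $\phi(0)=0$ and
\begin{equation}\label{eq:phi}
|\phi|\le5J+\norm r/m.
\end{equation}
\item The delay function $u:=\phi(c)+\ip{\nu(c)}{A(c)\zeta}$ is a zero-chain.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct generations $l=0,\ldots,J$. Generation $l$ has depths in $[1,t_l]$, where $t_l:=m^{l-1}\sqrt T$, and its terminals $\zeta$ have depth $t_l$. Note that $t_J=t$.

Generation zero is a wire of length $t_0$ in which $x_k$ has depth $\max\{k,1\}$. We let $c$ be its drop and put $\phi(c):=c$ and $\nu:=A:=1$, so that $u=x_0$.

For generation $l+1$, take $m$ copies of generation $l$, with data indexed by $j=1,\ldots,m$, and shift the depths of copy $j$ by $(j-1)t_l$. Make every entry of every $\zeta_j$ the head of a new wire of length $t_{l+1}$, whose $k$th coordinate has depth $\min\{jt_l+k,t_{l+1}\}$. The new terminals form $\zeta'=(\zeta_j')_j$, and $r'$ collects all old and new residuals. Put
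\begin{equation*}
c':=\bigl(c_j,\;m^{-l/2}(\zeta_j-\zeta_j')\bigr)_j,\qquad z_j:=A_j(\zeta_j-\zeta_j').
\end{equation*}
With $\vartheta_0:=0$ and $\vartheta_j:=\vartheta(\norm{z_j})$, define
\begin{equation}\label{eq:F}
\psi_j:=\phi_j+\vartheta(\norm{z_j}/2)\ip{\nu_j}{z_j},\qquad
F:=\sum_{j=1}^m\Bigl(\psi_j-\frac18\vartheta_{j-1}\sin8\psi_j\Bigr).
\end{equation}
Let $G=(G_j)_j$ be given by
\begin{align*}
G_j&:=\nabla_{z_j}F=(1-\vartheta_{j-1}\cos8\psi_j)\nabla_{z_j}\psi_j-\tfrac18\sin(8\psi_{j+1})\nabla_{z_j}\vartheta_j\qquad(j<m),\\
G_m&:=(1-\vartheta_{m-1}\cos8\psi_m)\nu_m.
\end{align*}
Then $G_m=\nabla_{z_m}F$ whenever $\norm{z_m}\le2$. Let $j$ be the first index with $\norm{z_j}\le2$, or $j=m$ if there is none. For this index $\vartheta_{j-1}=0$, so $\norm{G_j-\nu_j}\le1/4$. Hence
\begin{equation}\label{eq:G}
3/4\le\norm G\le C\sqrt m
\end{equation}
everywhere, and we may define
\begin{equation*}
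\phi':=\frac Fm,\qquad\nu':=\frac G{\norm G},\qquad A':=\frac{\norm G}m\operatorname{diag}(A_1,\ldots,A_m).
\end{equation*}
The new delay function is therefore
\begin{equation}\label{eq:taylor}
u'=\frac1m\Bigl(F+\sum_j\ip{G_j}{A_j\zeta_j'}\Bigr).
\end{equation}

\emph{Property 1.} Generation $J$ is a disjoint union of paths, each made of $J+1$ wires. The structural claims and the first two bounds in \eqref{eq:delay-linear} follow from the construction and \eqref{eq:wire}. For $l\ge1$, a wire of generation $l$ contributes to $c$ its drop times $m^{-(l-1)/2}$, and $m^{-(l-1)/2}t_l=m^{(l-1)/2}\sqrt T\le T$. Also $t_0\le T$. Since the wires have disjoint residuals, $\norm c\le T\norm r$.

\emph{Property 2.} By \eqref{eq:G}, the diagonal entries of $A$ in generation $l$ lie in $[m^{-l}/C,\,Cm^{-l/2}]$. Assume the derivative bounds in generation $l$, and differentiate along a direction $h=(h_j)_j$ in the variable $c'$. Then
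\begin{equation*}
\dot z_j=\dot A_jA_j^{-1}z_j+A_j(\dot\zeta_j-\dot\zeta_j'),\qquad
\ddot z_j=\ddot A_jA_j^{-1}z_j+2\dot A_j(\dot\zeta_j-\dot\zeta_j').
\end{equation*}
We have $\norm{\dot\zeta_j-\dot\zeta_j'}\le m^{l/2}\norm{h_j}$. The bounds on $A_j$ and its logarithm therefore give $\norm{\dot z_j}\le C\norm{h_j}$ and $\norm{\ddot z_j}\le C\norm{h_j}^2$ when $\norm{z_j}\le4$. For $\norm{z_j}\ge4$, neither $F$ nor $G$ depends on $z_j$. Thus, for $k=1,2$, the $k$th derivatives of $G_j$ and of the $j$th summand of $F$ are at most $C(\norm{h_{j-1}}+\norm{h_j}+\norm{h_{j+1}})^k$, with $h_0=h_{m+1}=0$. Summing over $j$ bounds the $k$th derivatives of $G$ and $F/m$ by $C\norm h^k$. As $\norm G\ge3/4$, the same holds for $\nu'$ and $\log\norm G$. This completes the induction.

The identity $\phi(0)=0$ is inherited at each step. Moreover $|\phi'-m^{-1}\sum_j\phi_j|\le5$. In generation $J$, the function $\phi$ is therefore within $5J$ of the mean of the $T$ drops of generation zero. By \eqref{eq:wire}, this mean has absolute value at most $T^{-1/2}t_0\norm r=\norm r/m$.

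\emph{Property 3.} The claim is clear in generation zero. In generation $l+1$, it suffices to consider $x\in V_\tau$ with $\tau<t_{l+1}$. Then $\zeta'=0$ and $z_m=0$, so $G=\nabla_zF$. By \eqref{eq:taylor},
\begin{equation*}
m\nabla_{\zeta_j'}u'=-A_j\nabla_{z_j}F+A_jG_j=0.
\end{equation*}
The remaining partial derivatives of $mu'$ are those of $F|_{\zeta'=0}$. Choose $j$ with $(j-1)t_l\le\tau<jt_l$. All coordinates of the copies before $j$ have depth at most $\tau$. The copies after $j$ vanish at $x$, and so does $\zeta_j$. Near $x$ we therefore have
\begin{equation*}
F|_{\zeta'=0}=\widetilde F(\text{copies before }j,\;u_j)+\sum_{k>j}\Bigl(u_k-\frac18\sin8u_k\Bigr)
\end{equation*}
for a smooth function $\widetilde F$. The last sum has zero gradient at $x$ because $u_k(0)=0$. By induction $\nabla u_j\in V_{\tau+1}$, and hence $\nabla u'\in V_{\tau+1}$.
\end{proof}

\section{Switches}\label{sec:switch}

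A switch consists of an energy $K$, an input $Y$, and an output $X$. The origin is stationary for $K+Y$ and has output zero. The stationary point of $K$ has output one.

\begin{proposition}\label{prop:switch}
There are smooth functions $K,Y,X$ on a Euclidean space with depths in $[1,t]$ that have the following properties.
\begin{enumerate}
\item Both $K$ and $Y$ are zero-chains, and $\nabla(K+Y)(0)=0$. The function $X$ takes values in $[0,1]$ and vanishes near $V_{t-1}$. Some point $\xi^\circ$ has $\nabla K(\xi^\circ)=0$ and $X(\xi^\circ)=1$.
\item Everywhere, $|Y|\le C$, $\norm{\nabla Y}\le Cm$, and $\norm{\nabla X}\le C/T$.
\item For $\eta\in[0,1]$, the Hessian $H=\nabla^2(K+\eta Y)$ satisfies, at every point,
\begin{gather}
\norm H\le Cm^2,\qquad\norm{H^{-1}}\le Cm^2T^2,\label{eq:switch-H}\\
\norm{H^{-1}\nabla Y}\le CmT,\qquad|\ip{\nabla Y}{H^{-1}\nabla Y}|\le C.\label{eq:switch-Y}
\end{gather}
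\item For $|W|\le T^2$, the Hessian $H=\nabla^2(K+WX)$ satisfies, at every point, \eqref{eq:switch-H} and
\begin{equation}\label{eq:switch-X}
\norm{H^{-1}\nabla X}^2\le Cm^2(1-X),\qquad|\ip{\nabla X}{H^{-1}\nabla X}|\le C(1-X)/T^2.
\end{equation}
\end{enumerate}
\end{proposition}

The starting point is a Lagrangian $\lambda(\beta-\text{const})$, whose gradient would reveal $\beta$ at once. Near $\beta=0$ we replace $\beta$ by a delay function. Because $\lambda$ is unbounded, one delay function would produce an unbounded Hessian, so we pass to rescaled copies as $\lambda$ grows, and finally to a linear wire.

\subsection{Construction}

For $R\ge3$ we use the standard logarithmic cutoff $\chi_R(s):=\vartheta(1+\log s/\log R)$, with $\chi_R(0):=1$. It equals one on $[0,1]$ and zero on $[R,\infty)$. With an absolute constant $C_*$,
\begin{equation}\label{eq:log-cutoff}
\norm{\nabla_v^k\,\chi_R(\norm v/a)}\le\frac{C_*}{\max\{a,\norm v\}^k\log R},\qquad a>0,\quad k=1,2.
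\end{equation}
Wherever a product of our cutoffs equals zero or one, all its derivatives vanish. We will choose $R\ge5J+2$ and then $R'$ sufficiently large, both depending only on $J$, before choosing $m$.

The switch has \emph{levels} $e=0,\ldots,J$ with scales $\rho_e:=m^e$. For $e<J$, level $e$ is a copy $x_e$ of the space in Proposition~\ref{prop:delay}, with linear maps $r_e,\zeta_e,c_e$. We write $\phi_e,\nu_e,A_e$ for $\phi,\nu,A$ evaluated at $c_e/\rho_e$. Level $J$ is a single wire $x_J$ of length $t$, whose $k$th coordinate has depth $\max\{k,1\}$. It has residuals $r_J$ and terminal $\zeta_J$. We let $\phi_J$ be its drop divided by $T^2$, and put $\nu_J:=1$ and $A_J:=1/T$.

Let $r:=(r_0,\ldots,r_J)$. The remaining coordinates are as follows.
\begin{itemize}
\item A vector $w$ has one entry for each entry of $r$, with the larger depth of the two coordinates in that residual.
\item For each $e$, a vector $y_e$ of the same size as $\zeta_e$ has depth $t$.
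\item Two scalars $\lambda$ and $b$ have depths $1$ and $t$, respectively.
\end{itemize}
We write $\xi$ for the vector of all coordinates and put
\begin{equation*}
\beta:=\frac bT,\qquad z_e:=\frac{A_e\zeta_e}{\rho_e},\qquad p_e:=\frac{\rho_eA_e^{-1}y_e}T,\qquad u_e:=\phi_e+\ip{\nu_e}{z_e}.
\end{equation*}
Then $\ip{p_e}{z_e}=\ip{y_e}{\zeta_e}/T$ is bilinear. Each $u_e$ is a zero-chain that vanishes at the origin: $u_e=u(x_e/\rho_e)$ for $e<J$, and $u_J$ is the head of $x_J$ divided by $T^2$.

With $p_{-1}:=0$ and $y_{>i}:=(y_e)_{e>i}$, define
\begin{equation*}
\alpha_i:=\chi_{R'}\Bigl(\frac{\norm{(\lambda,p_{i-1},p_i)}}{\rho_i^2}\Bigr)\,\vartheta\Bigl(\frac{\norm{(r,y_{>i})}}{\rho_i}\Bigr),\qquad0\le i\le J.
\end{equation*}
These cutoffs are nested:
\begin{equation}\label{eq:nested}
\alpha_i>0\quad\Longrightarrow\quad\alpha_{i+1}=1\qquad(i<J).
\end{equation}
Indeed, $\alpha_i>0$ gives $\norm{(\lambda,p_i)}\le R'\rho_i^2$ and $\norm{(r,y_{>i})}\le2\rho_i$, and hence $\norm{p_{i+1}}\le C\rho_{i+1}\rho_i$. For large $m$, both arguments in $\alpha_{i+1}$ are then below one. The weights
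\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma_0:=\alpha_1\,\chi_R\bigl(\norm{(\beta,z_0)}/R\bigr),\qquad\sigma_J:=1-\alpha_J\,\chi_R\bigl(|\beta|/R^4\bigr),\\
\sigma_e:=(\alpha_{e+1}-\alpha_e)\,\chi_R\bigl(\norm{(\beta,z_e)}/R\bigr)\qquad(0<e<J)
\end{gathered}
\end{equation}
therefore lie in $[0,1]$. The switch is
\begin{equation}\label{eq:K}
\begin{gathered}
K:=\ip wr+\sum_{e\le J}\ip{p_e}{z_e-\sigma_e\beta\nu_e}
+\lambda\Bigl[\beta-R^3+u_J-\sigma_J\beta+\sum_{e<J}\sigma_e(u_e-\beta)\Bigr],\\
Y:=R^3\lambda\,\alpha_0\,\chi_R(|\beta|/R^3),\qquad X:=1-\vartheta(|\beta|/R^2).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:switch}, property 1]
Let $\xi\in V_\tau$ with $\tau<t$, so that $b$, all $y_e$, and all $\zeta_e$ vanish. Near $\xi$ we have $X=0$, the cutoffs $\chi_R$ equal one, and $\sum_e\sigma_e=1$. The terms $\lambda\beta$ in \eqref{eq:K} therefore cancel. Up to terms of second order in $(b,y,\zeta)$,
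\begin{equation*}
K=\ip wr+\lambda\Bigl[u_J-R^3+\sum_{e<J}\sigma_eu_e\Bigr],\qquad Y=R^3\lambda\alpha_0,
\end{equation*}
where $\alpha_0$ and the $\sigma_e$ are smooth functions of $\lambda$ and $\norm r^2$. The functions $\lambda$, $u_e$, $\ip wr$, and $\norm r^2$ are zero-chains, so $\nabla K$ and $\nabla Y$ lie in $V_{\tau+1}$. The same formulas give $\nabla(K+Y)(0)=0$.

Let $\xi^\circ$ have $\beta=R^3$ and all other coordinates zero. All $\sigma_e$ vanish near this point, so $\nabla K(\xi^\circ)=0$. Also $X(\xi^\circ)=1$.
\end{proof}

\subsection{Nondegeneracy}

The next lemma shows that a logarithmic cutoff in the multiplier keeps a Lagrangian nondegenerate.

\begin{lemma}\label{lem:cutoff}
Let $\Phi_0,\Phi_1:\R^k\to\R^k$ and $\widehat X:\R^k\to\R$ be $C^2$. Suppose that $\norm{\Phi_1}$, $\norm{\Phi_1'}$, $\norm{\Phi_0''}$, $\norm{\Phi_1''}$, $\norm{\nabla^2\widehat X}$, and $\norm{(\Phi_0'+a\Phi_1')^{-1}}$ are at most $C_0$ for all $a\in[0,1]$. Let $\alpha(\pi):=a_0\chi_{R'}(\norm\pi)$ with $a_0\in[0,1]$. If $R'$ is large enough in terms of $C_0$, then the Hessian of
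\begin{equation}\label{eq:lagrangian}
\ip\pi{\Phi_0(v)+\alpha(\pi)\Phi_1(v)}+\widehat X(v)
\end{equation}
is invertible for $\norm\pi\le R'$, with inverse bounded in terms of $C_0$ and $R'$ only. If $\Phi_0$ is affine, this holds for all $\pi$.
\end{lemma}

\begin{proof}
Put $\varpi:=\max\{1,\min\{\norm\pi,R'\}\}$. The blocks of the Hessian are
\begin{gather*}
H_{\pi\pi}=\nabla\alpha\,\Phi_1^\top+\Phi_1\nabla\alpha^\top+\ip\pi{\Phi_1}\nabla^2\alpha,\qquad
H_{\pi v}=\Phi_0'+\alpha\Phi_1'+\nabla\alpha\,\pi^\top\Phi_1',\\
H_{vv}=\ip\pi{\Phi_0''+\alpha\Phi_1''}+\nabla^2\widehat X.
\end{gather*}
Recall that $\alpha$ vanishes for $\norm\pi\ge R'$. In both cases of the lemma, \eqref{eq:log-cutoff} gives, for large $R'$ and with $C_1$ depending only on $C_0$,
\begin{equation*}
\norm{H_{\pi\pi}}\le\frac{C_1}{\varpi\log R'},\qquad\norm{H_{\pi v}^{-1}}\le2C_0,\qquad\norm{H_{vv}}\le C_1\varpi.
\end{equation*}
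Eliminating $\pi$ through the $v$-equation leaves the matrix $H_{\pi v}-H_{\pi\pi}H_{v\pi}^{-1}H_{vv}$. Its second term has norm at most $2C_0C_1^2/\log R'$, so its inverse has norm at most $4C_0$ for large $R'$. Back substitution completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}, properties 2--4]
Fix a point and one of the Hessians $H$ in properties 3 and 4. We discard terms whose derivatives of order at most two vanish at this point.

\emph{Step 1: the active levels.} We choose an index $i$. In property 3, put $i:=0$ if $\alpha_0\chi_R(|\beta|/R^3)>0$. In all other cases, put $i:=J$ if $|\beta|\ge R^2$ or $\alpha_{J-1}=0$, and otherwise let $i$ be the least positive index with $\alpha_i>0$. Set
\begin{equation*}
\rho:=\rho_i,\qquad\cA:=\{i-1,i\}\cap\{0,\ldots,J\}.
\end{equation*}
By \eqref{eq:nested}, we may discard $\sigma_e$ for $e\notin\cA$. For $e\in\cA$, we may put $\alpha_k=0$ for $k<i$ and $\alpha_k=1$ for $k>i$ in \eqref{eq:sigma}. In property 3, $Y$ may be discarded unless $i=0$, and in property 4, $X$ may be discarded unless $i=J$.

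If $i<J$, then $\alpha_i>0$. Whenever $\alpha_i>0$, its definition and \eqref{eq:phi} give
\begin{equation}\label{eq:bounded}
\norm{(\lambda,(p_e)_{e\in\cA})}\le R'\rho^2,\qquad|\phi_e|\le5J+2\le R\quad(e\in\cA,\ e<J).
\end{equation}
If $i=J$ and $\alpha_J=0$, we also discard the terms containing $\alpha_J$, which leaves $K$ quadratic.

\emph{Step 2: normalized coordinates.} For $e\in\cA$, let $\bar z_e$ and $\bar p_e$ be the linear functions obtained from $z_e$ and $p_e$ by freezing $A_e$ at the given point. Put $\tilde y_e:=y_e$ for $e<J$ and $\tilde y_J:=y_J+\lambda/T$. We use the linear coordinates $(s,\varrho,\omega)$, where $s:=(\pi,v)$ and
\begin{equation*}
\begin{aligned}
\pi&:=\rho^{-2}\bigl(\lambda,(\bar p_e)_{e\in\cA}\bigr),&v&:=\bigl(\beta,(\bar z_e)_{e\in\cA}\bigr),\\
\varrho&:=\bigl(r,(\tilde y_e/T)_{e\notin\cA}\bigr),&\omega&:=\bigl(w,(\zeta_e)_{e\notin\cA}\bigr).
\end{aligned}
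\end{equation*}
By Step 1, the function under consideration has the form
\begin{equation}\label{eq:normal-form}
\ip\omega\varrho+\rho^2\widehat K(s,\theta),\qquad
\theta:=\Bigl(\phi_J,\ \frac r\rho,\ \Bigl(\frac{c_e}{\rho_e}\Bigr)_{e\in\cA,\,e<J},\ \Bigl(\frac{\tilde y_e}\rho\Bigr)_{e>i}\Bigr),
\end{equation}
and $\theta$ is a linear function of $\varrho$. We have $1\le\rho\le T$, $t\le T^2$, and $\rho/m\le\rho_e\le\rho$ for $e\in\cA$. Together with \eqref{eq:wire}, \eqref{eq:delay-linear}, and the bounds on $A_e$, this gives the following inequalities between linear maps:
\begin{equation}\label{eq:change}
\begin{gathered}
\norm\xi\le C\bigl(m\rho T\norm s+T^2\norm\varrho+\norm\omega\bigr),\qquad\norm\theta\le\frac{CmT}\rho\norm\varrho,\\
\norm s+\norm\theta\le\frac{Cm}\rho\norm\xi,\qquad\norm\varrho+\norm\omega\le C\norm\xi.
\end{gathered}
\end{equation}

The second derivatives of $\widehat K$ in $(s,\theta)$ are at most $C$ at the given point. To see this, note that $\ip{p_e}{z_e}=\ip{\bar p_e}{\bar z_e}$, so the quadratic part of $\widehat K$ has bounded coefficients. In the other terms coming from $K$ and $Y$, the quantities $\pi$ and $\phi_e$ are bounded by \eqref{eq:bounded}, and the variables $\beta,z_e$ that occur are bounded by the cutoffs $\chi_R$. The ratio of $A_e$ to its frozen value and the inverse ratio have bounded first and second derivatives by Proposition~\ref{prop:delay}, as do $\phi_e$ and $\nu_e$. Finally, $WX/\rho^2$ occurs only when $\rho=T$.

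For $i=0$, the same argument bounds $Y$ and its derivatives in $(s,\theta)$ by $C$. Now \eqref{eq:change} gives $\norm H\le Cm^2$ and the bounds on $Y$ in property 2. The bound on $\nabla X$ is immediate from $\beta=b/T$.

\emph{Step 3: the active block.} We claim that
\begin{equation}\label{eq:active}
\norm{(\nabla_s^2\widehat K)^{-1}}\le C.
\end{equation}
Hold $\theta$ fixed. When $i<J$, the second factor of $\alpha_i$ still depends on $\pi$ through
\begin{equation*}
\frac{y_J}\rho=\frac{\tilde y_J}\rho-\frac\rho T\cdot\frac\lambda{\rho^2}.
\end{equation*}
Since $\rho/T\le1/m$, freezing this factor changes $\nabla_s^2\widehat K$ by at most $C/m$. It suffices to prove \eqref{eq:active} after freezing it, because $m$ is chosen last.

Then $\widehat K$ has the form \eqref{eq:lagrangian} with $\alpha=\alpha_i$. For $a\in[0,1]$, the components of $\Phi_0+a\Phi_1$ are $z_e-\sigma_e\beta\nu_e$ for $e\in\cA$, together with
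\begin{equation*}
\beta-R^3+\phi_J+\sum_{e\in\cA,\,e<J}\sigma_e\bigl(\phi_e+\ip{\nu_e}{z_e}-\beta\bigr)
+\begin{cases}\eta aR^3\chi_R(|\beta|/R^3),&i=0,\\0,&0<i<J,\\z_J-\sigma_J\beta,&i=J.\end{cases}
\end{equation*}
Here $\sigma_e$ is evaluated with $\alpha_i=a$. First treat the cutoffs $\chi_R$ as constants. Eliminating the variables $z_e$ from the Jacobian leaves the coefficient
\begin{equation*}
1-\sum_{e\in\cA,\,e<J}\sigma_e(1-\sigma_e)\ge\frac12
\end{equation*}
for $\beta$. This Jacobian therefore has an inverse bounded by an absolute constant. By \eqref{eq:log-cutoff} and $|\phi_e|\le R$, differentiating the cutoffs changes it by at most an absolute constant over $\log R$. We fix $R$ so large that the true Jacobian also has an absolutely bounded inverse. The other hypotheses of Lemma~\ref{lem:cutoff} hold with a constant that depends on $R$ but not on $R'$, and $\Phi_0$ is affine when $i=J$. Choosing $R'$ by that lemma proves \eqref{eq:active}.

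\emph{Step 4: the inverse.} Write $H_{ss},H_{s\varrho},H_{\varrho\varrho}$ for the blocks of the Hessian of \eqref{eq:normal-form}. Steps 2 and 3 give
\begin{equation*}
\norm{H_{ss}^{-1}}\le C\rho^{-2},\qquad\norm{H_{s\varrho}}\le Cm\rho T,\qquad\norm{H_{\varrho\varrho}}\le Cm^2T^2.
\end{equation*}
A linear system with this Hessian can be solved successively for the $\varrho$-, $s$-, and $\omega$-components, so $H$ is invertible. Let $f,f'$ be linear functionals, with components $f_s,f_\varrho,f_\omega$ and $f_s',f_\varrho',f_\omega'$ in the new coordinates. The elimination gives
\begin{equation}\label{eq:inverse}
\begin{aligned}
\ip f{H^{-1}f'}={}&\ip{f_s-H_{s\varrho}f_\omega}{H_{ss}^{-1}(f_s'-H_{s\varrho}f_\omega')}\\
&+\ip{f_\varrho}{f_\omega'}+\ip{f_\omega}{f_\varrho'}-\ip{f_\omega}{H_{\varrho\varrho}f_\omega'}.
\end{aligned}
\end{equation}
If $f$ has norm one in the original coordinates, then \eqref{eq:change} gives $\norm{f_s}\le Cm\rho T$, $\norm{f_\varrho}\le CT^2$, and $\norm{f_\omega}\le C$. Inserting two such functionals in \eqref{eq:inverse} proves $\norm{H^{-1}}\le Cm^2T^2$.

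For \eqref{eq:switch-Y} we may assume $i=0$, so that $\rho=1$. The functional $f'=\nabla Y$ has $\norm{f_s'}\le C$, $\norm{f_\varrho'}\le CmT$, and $f_\omega'=0$. Taking $f$ of norm one, and then $f=f'$, gives the two bounds.

For \eqref{eq:switch-X} we may assume $i=J$, so that $\rho=T$. Since $\vartheta$ is nonnegative with bounded second derivative, $\vartheta'^2\le C\vartheta$. Thus $f'=\nabla X$ has $\norm{f_s'}^2\le C(1-X)$ and $f_\varrho'=f_\omega'=0$. The same two choices of $f$ complete the proof.
\end{proof}

\section{The Hard Objective}\label{sec:hard}

We now join the switches by a bilinear chain with coordinates $(s_j,q_j)_{j=0}^n$. Each stage has one switch for each range of signal amplitudes. A switch responds to the signal only below its threshold, and it controls the transmission only above it. The two cases of Proposition~\ref{prop:switch} therefore never occur together.

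\subsection{Construction and Spectral Bounds}

Put
\begin{equation*}
n:=T^2/m^6,\qquad\bar a:=T^2/m^2,\qquad f_l:=m^l\quad(1\le l\le2J-4).
\end{equation*}
The largest threshold is $f_{2J-4}=T^2/m^4$. Define nonnegative $C^2$ functions $\Gamma_l$ by $\Gamma_l(a):=0$ for $a\le f_l$ and
\begin{equation*}
\Gamma_l(a):=\vartheta(a/\bar a)\int_{f_l}^a(a-x)\,\frac{\min\{x,mf_l\}-f_l}x\,dx\qquad(a>f_l).
\end{equation*}
They vanish for $a\ge2\bar a$. Since $\log(2\bar a)\le C\log m$, we have for large $m$
\begin{equation}\label{eq:Gamma}
0\le\Gamma_l\le f_lT^2,\qquad|\Gamma_l'|\le Cmf_l\log m.
\end{equation}

\begin{lemma}\label{lem:loss}
For $a\in\R$ and numbers $X_l\in[0,1]$, put $D:=1-\sum_lX_l|\Gamma_l''(a)|$. Then, for every $l$,
\begin{equation}\label{eq:loss}
D\ge T^{-2},\qquad D\ge\frac m{f_l}\ \text{ if }a\le f_l,\qquad(1-X_l)\Gamma_l'(a)^2\le m^{-1/2}f_lT^2D.
\end{equation}
\end{lemma}

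\begin{proof}
For $a\le m$ we have $D=1$ and $\Gamma_l'(a)=0$. For $m<a\le\bar a$, the numbers $\Gamma_l''(a)$ are nonnegative and telescope:
\begin{equation}\label{eq:telescope}
\sum_l\Gamma_l''(a)=\frac{\min\{a,T^2/m^3\}-m}a.
\end{equation}
Hence $D\ge m/a+(1-X_l)\Gamma_l''(a)$, which gives the first two bounds. On this range, $a\Gamma_l''(a)$ is nondecreasing and at most $mf_l$. It follows that $0\le\Gamma_l'(a)\le a\Gamma_l''(a)\log a$, and so
\begin{equation*}
\Gamma_l'(a)^2\le mf_l\,\bar a\,(\log\bar a)^2\,\Gamma_l''(a)\le m^{-1/2}f_lT^2\,\Gamma_l''(a).
\end{equation*}
This gives the third bound. For $a\ge\bar a$, the product rule yields $|\Gamma_l''(a)|\le Cmf_l(\log m)/\bar a\le C(\log m)/m$, so $D\ge1/2$. The third bound now follows from \eqref{eq:Gamma} and $f_l\le T^2/m^4$.
\end{proof}

For $1\le j\le n$, introduce the orthonormal coordinates $a_j=(a_j^+,a_j^-)$, where $a_j^\pm:=(s_{j-1}\pm q_j)/\sqrt2$. Put $\eta_l(a_j):=\vartheta(2\norm{a_j}/f_l)$. For each pair $(j,l)$, take a copy $\xi_{jl}$ of the switch space, and let $K_{jl},Y_{jl},X_{jl}$ denote $K,Y,X$ evaluated at $\xi_{jl}/\sqrt{f_l}$. The hard objective is
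\begin{equation}\label{eq:E}
E_\circ:=\sum_{j=0}^ns_jq_j+\sum_{j=1}^n\sum_l\Bigl\{f_l\bigl[K_{jl}+\eta_l(a_j)Y_{jl}\bigr]-X_{jl}\bigl[\Gamma_l(a_j^+)-\Gamma_l(a_j^-)\bigr]\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The zero-chain property.} Give $q_j$ depth $j(t+2)+1$ and $s_j$ depth $j(t+2)+2$. Shift the depths of $\xi_{jl}$ by the depth of $s_{j-1}$. Then $s_n$ has maximal depth $N\ge nt=T^{7/2}/m^7$, and the first sum in \eqref{eq:E} is a zero-chain.

Consider the term $(j,l)$ at a point of $V_\tau$. If $s_{j-1}$ has depth greater than $\tau$, all variables of this term vanish. Its gradient is then zero, because $\eta_l=1$ near the origin and $\nabla(K+Y)(0)=0$. In particular $\nabla E_\circ(0)=0$. If $q_j$ has depth at most $\tau+1$, there is nothing to prove. In the remaining case, $q_j=0$ and $X_{jl}$ vanishes nearby. The derivative in $q_j$ is zero since $\eta_l$ is even in $q_j$. The gradient in $\xi_{jl}$ lies in $V_{\tau+1}$ since $K$ and $Y$ are zero-chains.

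\emph{The point $x^\circ$.} Put $a_1^\circ:=T^2/m^3$ and $a_{j+1}^\circ:=\sum_l\Gamma_l'(a_j^\circ)$. For $m\le a\le T^2/m^3$, integrating \eqref{eq:telescope} gives
\begin{equation*}
\sum_l\Gamma_l'(a)=a-m-m\log(a/m)\in[a-m^2,a].
\end{equation*}
As $nm^2=a_1^\circ/m$, the numbers $a_1^\circ,\ldots,a_{n+1}^\circ$ lie in $[a_1^\circ/2,a_1^\circ]$ and exceed every $f_l$. Define $x^\circ$ by $q_j=0$, $s_j=\sqrt2\,a_{j+1}^\circ$, and $\xi_{jl}=\sqrt{f_l}\,\xi^\circ$. Near this point every $\eta_l$ vanishes, and at this point $X_{jl}=1$ and $a_j^+=a_j^-=a_j^\circ$. The derivatives in $s_j$ and $\xi_{jl}$ are therefore zero. For $j\ge1$, the derivative in $q_j$ is $s_j^\circ-\sqrt2\sum_l\Gamma_l'(a_j^\circ)=0$. The derivative in $q_0$ is $g_\circ=s_0^\circ\le2s_n^\circ$.

\emph{The Hessian.} Fix any point. Ordering the coordinates $(s,q)$ before the switch coordinates, we have
\begin{equation*}
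\nabla^2E_\circ=\begin{pmatrix}S-M+P_0&U^\top\\U&H\end{pmatrix}.
\end{equation*}
Here $S$ is the orthogonal matrix that exchanges $s_j$ and $q_j$, and $P_0:=\sum_{j,l}f_lY_{jl}\nabla^2\eta_l(a_j)$. The matrix $M$ is diagonal in the coordinates $(q_0,(a_j^\pm)_j,s_n)$. Its entry at $a_j^\pm$ is $\pm\sum_lX_{jl}\Gamma_l''(a_j^\pm)$, and its other two entries are zero. The matrix $H$ is block diagonal with one block $H_{jl}$ for each switch.

Let $D$ be the diagonal matrix whose entry at $a_j^\pm$ is $1-\sum_lX_{jl}|\Gamma_l''(a_j^\pm)|$ and whose other two entries are one. For a vector $h$ in the $(s,q)$-space, write $\norm h_D:=\norm{D^{1/2}h}$, and let $h_j=(h_j^+,h_j^-)$ be its $a_j$-component. There are two cases for each pair $(j,l)$.

If $\norm{a_j}\le f_l$, then $\Gamma_l$ and its first two derivatives vanish at $a_j^\pm$. Property 3 of Proposition~\ref{prop:switch} applies to $H_{jl}$, and
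\begin{equation*}
(Uh)_{jl}=\sqrt{f_l}\,\ip{\nabla\eta_l}{h_j}\,\nabla Y.
\end{equation*}
In this case $\norm{\nabla^k\eta_l}\le Cf_l^{-k}$ for $k=1,2$, and $\norm{h_j}^2/f_l\le\norm{h_j}_D^2/m$ by \eqref{eq:loss}.

If $\norm{a_j}>f_l$, then $\eta_l$ vanishes nearby. By \eqref{eq:Gamma}, property 4 applies to $H_{jl}$ with $W=(\Gamma_l(a_j^-)-\Gamma_l(a_j^+))/f_l$, and
\begin{equation*}
(Uh)_{jl}=\varsigma\,\nabla X,\qquad\varsigma:=\frac{\Gamma_l'(a_j^-)h_j^--\Gamma_l'(a_j^+)h_j^+}{\sqrt{f_l}}.
\end{equation*}
In this case $(1-X_{jl})\varsigma^2\le2m^{-1/2}T^2\norm{h_j}_D^2$ by \eqref{eq:loss}.

Each stage has $2J-4$ switches. Property 2 of Proposition~\ref{prop:switch} and \eqref{eq:Gamma} give $\norm U\le Cm$ and $\norm{P_0}\le C$, and Lemma~\ref{lem:loss} gives $\norm M\le1$. With \eqref{eq:switch-H}, this proves the first bound in \eqref{eq:hard}. Now put $P:=P_0-U^\top H^{-1}U$. Using \eqref{eq:switch-Y} in the first case and \eqref{eq:switch-X} in the second, and summing over $(j,l)$, we obtain
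\begin{equation}\label{eq:response}
|\ip h{Ph}|\le Cm^{-1/2}\norm h_D^2,\qquad\norm{H^{-1}Uh}\le CmT\norm h_D.
\end{equation}

We invert the Schur complement $\Sigma:=S-M+P$ by an energy estimate. Suppose that $(S-M)h=f$, so that $\norm h=\norm{Mh+f}$. The diagonal matrices $M$ and $D$ satisfy $D\preceq I-M^2$, and hence
\begin{equation*}
\norm h_D^2\le2\ip{Mh}f+\norm f^2\le2\norm h_D\norm{D^{-1/2}f}+\norm{D^{-1/2}f}^2.
\end{equation*}
Thus $\norm h_D\le3\norm{D^{-1/2}f}$, which means that $D^{-1/2}(S-M)D^{-1/2}$ has an inverse of norm at most $3$. For large $m$, \eqref{eq:response} gives $\norm{D^{-1/2}PD^{-1/2}}\le1/6$. Consequently $\Sigma$ is invertible and $\norm{D^{1/2}\Sigma^{-1}D^{1/2}}\le6$. Finally,
\begin{equation*}
(\nabla^2E_\circ)^{-1}=\begin{pmatrix}0&0\\0&H^{-1}\end{pmatrix}+Z\Sigma^{-1}Z^\top,\qquad Z:=\begin{pmatrix}I\\-H^{-1}U\end{pmatrix}.
\end{equation*}
By \eqref{eq:response} and $D\succeq T^{-2}I$, we have $\norm{ZD^{-1/2}}\le CmT$. Together with \eqref{eq:switch-H}, this proves the second bound in \eqref{eq:hard}.
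\end{proof}

\subsection{Oracle Complexity}

To obtain the factor $\log(1/\delta)$, we place rescaled copies of $E_\circ$ in series before applying the resisting oracle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $J\ge3$ with $(7J/2-7)/(2J+6)>\gamma$. For large $\kappa$, let $m$ be the largest power of four with $m^{2J+6}\le\kappa$. After multiplying objectives by a constant, we may assume that $\mu=m^{-3}T^{-2}$ and $L\ge m^3$. By Theorem~\ref{thm:hard}, the eigenvalues of $\nabla^2E_\circ$ have absolute values in $[3\mu,L/2]$.

For an integer $B\ge1$, define a function of $x=(x^{(0)},\ldots,x^{(B-1)})$ by
\begin{equation*}
E(x):=\sum_{k=0}^{B-1}\mu^{2k}E_\circ\bigl(\mu^{-k}x^{(k)}\bigr)-g_\circ q_0^{(0)}-\frac{\mu g_\circ}{s_n^\circ}\sum_{k=1}^{B-1}s_n^{(k-1)}q_0^{(k)}.
\end{equation*}
The last term has Hessian of norm at most $2\mu$, so $E$ satisfies \eqref{eq:spectrum}. Its stationary point is $(\mu^kx^\circ)_k$, and $\norm{\nabla E(0)}=g_\circ$. Shift the depths of block $k$ by $kN$. Since $\nabla E_\circ(0)=0$, the function $E$ is a zero-chain. On $V_{BN-1}$ the coordinate $s_n^{(B-1)}$ vanishes, so \eqref{eq:secant} gives
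\begin{equation}\label{eq:residual}
\norm{\nabla E(x)}\ge\mu\cdot\mu^{B-1}s_n^\circ\ge\tfrac12\mu^B\norm{\nabla E(0)},\qquad x\in V_{BN-1}.
\end{equation}

Let $d_0$ be the dimension of the domain of $E$ and let $d:=d_0+BN$. The function $\widetilde E:=E-\frac L2\norm\cdot^2$ is also a zero-chain. For a $d\times d_0$ matrix $O$ with orthonormal columns, put
\begin{equation*}
E_O(x):=\widetilde E(O^\top x)+\frac L2\norm x^2.
\end{equation*}
Its Hessian is $O\,\nabla^2E\,O^\top+L(I-OO^\top)$, so $E_O$ is a $C^2$ member of $\classF_{\mu,L}(\R^d)$. Moreover $\norm{\nabla E_O(x)}\ge\norm{\nabla E(O^\top x)}$, with equality at the origin.

Consider a deterministic method with starting point zero that makes $Q<BN$ queries $\hat x_0,\ldots,\hat x_{Q-1}$ and returns $\hat x_Q$. After seeing $\hat x_k$, choose the columns of $O$ of depth $k+1$ orthogonal to $\hat x_0,\ldots,\hat x_k$ and to the earlier columns. After seeing $\hat x_Q$, choose all remaining columns in the same way. Then $O^\top\hat x_k\in V_k$ for every $k$. By the zero-chain property, the answer to each query depends only on the columns already chosen, so the answers are consistent with the final matrix $O$. By \eqref{eq:residual}, the output reduces the gradient by no better a factor than $\mu^B/2$. Therefore
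\begin{equation}\label{eq:blocks}
Q(\kappa,\delta')\ge BN\qquad\text{whenever }\delta'<\mu^B/2.
\end{equation}

Restarting a method from its own output gives $Q(\kappa,\delta^j)\le j\,Q(\kappa,\delta)$. Apply \eqref{eq:blocks} to $\delta'=\delta^j$, where $j$ is the least integer with $\delta^j<\mu^B/2$, and let $B\to\infty$. This yields
\begin{equation*}
Q(\kappa,\delta)\ge\frac{N\log(1/\delta)}{\log(1/\mu)}\ge\frac{m^{7J/2-7}}{(2J+3)\log m}\,\log\frac1\delta.
\end{equation*}
Since $\kappa<(4m)^{2J+6}$, the coefficient exceeds $\kappa^\gamma$ for all large $\kappa$. The whole argument, including the restarts, applies within the class of $C^2$ objectives.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A spectral gap of the Hessian is enough for dimension-free linear convergence, but for deterministic methods it is not enough for the accelerated rate of the classical models. Combining Theorem~\ref{thm:main} with the ADA bound of~\cite{su-ada} gives, for $\delta\le1/2$,
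\begin{equation*}
\kappa^{7/4-o(1)}\log\frac1\delta\le Q(\kappa,\delta)\le O\Bigl(\kappa^2\log\frac1\delta\Bigr).
\end{equation*}
The general class is thus harder than its quadratic and SCSC subclasses by a factor of at least $\kappa^{3/4-o(1)}$.

Two questions remain. The first is the exact exponent. The proof uses the delay $t$ only through the bounds of Proposition~\ref{prop:delay} and the inequality $t\le T^2$. A delay function with the same bounds and $t=T^{2-o(1)}$ would therefore show that ADA has the optimal exponent. The second question concerns randomized methods with unrestricted queries, which the resisting oracle used here does not cover.

\end{document}
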